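# Limits of residual-based robustness in principal components and canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

SM-estimators for principal component analysis (PCA) and canonical correlation analysis (CCA) minimize an M-scale of squared residual lengths. We study how far their resistance to outliers can be improved by changing the loss, the scale or the starting value. The model is a normal scale mixture under $\varepsilon$-contamination, bias is the largest principal angle, and in CCA the marginal dispersions are at first taken as known. We find the exact largest breakdown point of residual admissible functionals, and show that a least quantile SM-functional attains it. Let $g$ be the eigenvalue gap, and let $T_1$ and $T_2$ be the sum and the Euclidean norm of the residual eigenvalues. The squared sine of the maximum bias is at least of order $\min(1,\varepsilon T_2/g)$ for every admissible functional, and at least of order $\min(1,\varepsilon T_1/g)$ for SM-functionals with a concave loss. Both orders are attained at the normal model when $\varepsilon$ stays away from the breakdown point of the scale. Up to an angle of $\pi/6$, the same two lower bounds hold for every solution of the estimating equations, with nonnegative and nonincreasing weights, respectively. Finally, in CCA with estimated dispersions of bounded bias and fewer canonical pairs than variables in the first block, a fraction of outliers of order $1/T_2$, or $1/T_1$ for a concave loss, can erase the first canonical variate.

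**Keywords** Canonical correlation analysis · Principal components · S-estimation · Maximum bias · Breakdown point

**Mathematics Subject Classification** 62F35 · 62H25 · 62H20

## 1 Introduction

PCA and CCA can both be posed as the problem of making a vector of residuals short. Let $\mathcal O_{r,m}$ be the set of $r\times m$ matrices with orthonormal rows. For a random vector $\mathbf z\in\mathbb R^m$, a *fit* is a pair $(D,a)\in\mathcal D\times\mathbb R^r$, with $\mathcal D\subset\mathcal O_{r,m}$. Its *residual* $\|D\mathbf z-a\|^2$ is the squared distance from $\mathbf z$ to an affine subspace of dimension $k=m-r$.

In PCA, $\mathcal D=\mathcal O_{r,m}$ and $r$ counts the discarded components. In CCA, $\mathbf z$ stacks two standardized vectors $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$, $r$ counts the canonical pairs, and
$$\mathcal D=\{2^{-1/2}(A,\,-B):A\in\mathcal O_{r,p},\ B\in\mathcal O_{r,q}\}.$$

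Maronna (2005), for PCA, and Adrover and Donato (2015), for CCA, proposed SM-estimators. At a distribution $G$, they choose a fit minimizing the M-scale
$$\sigma(D,a)=\inf\left\{s>0:E_G\,\chi\!\left(\|D\mathbf z-a\|^2/s\right)\le\delta\right\}.\tag{1}$$
Adrover and Donato (2023) studied their consistency, asymptotic normality and qualitative robustness, and found an unbounded influence function. The asymptotic distribution is derived there from the system
$$
\begin{aligned}
E_G\big[w(\|D\mathbf z-a\|^2)(D\mathbf z-a)\big]&=0,\\
(I-D^\top D)\,E_G\big[w(\|D\mathbf z-a\|^2)\,\mathbf z\,(D\mathbf z-a)^\top\big]&=0,
\end{aligned}\tag{2}
$$
with $w=\chi'(\cdot/\sigma)$. For concave $\chi$, they also consider solutions of (2) reached from an initial estimator. They use $\delta$ to trade efficiency for robustness, but do not compute the bias caused by a fixed fraction of outliers.

We show that no choice of loss, scale or initial estimator makes this bias small uniformly in the dimension. Suppose that the model is normal, and that the gap and the residual eigenvalues are of order one. Then the breakdown point is of order $1/r$ for any fixed concave loss, even with $\delta=1/2$. The best order available to any criterion that prefers smaller residuals is $1/\sqrt r$, and the median of the residuals achieves it.

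The closest earlier work concerns scalar residuals. Martin et al. (1989) obtained minimax bias regression S-estimators. Yohai and Zamar (1993) introduced residual admissible regression estimators and proved that a least quantile estimator is minimax among them. Zamar (1992) found the maximum bias and a sharp breakdown bound for M-estimators of orthogonal regression, which is PCA with $r=1$. Our Theorem 1 carries their method, which places remote outliers on a competing fit, to arbitrary $r$. To our knowledge, the sharp dependence on the residual spectrum, the bound for all solutions of (2) and the result for estimated standardizations are new.

Croux et al. (2017) obtained a breakdown point for trimmed PCA, which concerns the escape of the subspace to infinity and not its orientation. We use breakdown by orthogonality, as in Tyler (2005) and Hubert et al. (2026). Rocke (1996) showed that smooth S-estimators of location and shape lose their ability to reject outliers in high dimension, and our bound for concave losses has a similar cause. The obstruction is not inherent to the estimation problem. At centered normal models and for small $\varepsilon$, the depth estimator of Chen et al. (2018) has asymptotic operator norm error $O(\varepsilon\|\Sigma\|)$ in every dimension, so its principal subspace has bias $O(\varepsilon\|\Sigma\|/g)$.

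Section 2 gives the optimal breakdown point, and Sect. 3 the order of the maximum bias. Section 4 treats the solutions of (2), and Sect. 5 treats CCA with estimated dispersions. Section 6 concludes. The proofs are collected in the Appendix.

## 2 Breakdown point of residual admissible functionals

Let $\Sigma$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_m$ and orthonormal eigenvectors $e_1,\dots,e_m$, and let $1\le r<m$. The residual eigenvalues are $\lambda_j=\gamma_{k+j}$, $j=1,\dots,r$. Put
$$g=\gamma_k-\gamma_{k+1},\qquad T_1=\sum_{j=1}^r\lambda_j,\qquad T_2=\Big(\sum_{j=1}^r\lambda_j^2\Big)^{1/2}.$$
We use the following conditions.

**C1** The model $F$ is the law of $\mu+S\,\Sigma^{1/2}\mathbf u$, where $\Sigma$ is positive definite, $\mathbf u\sim N_m(0,I)$, and $S>0$ is independent of $\mathbf u$.

**C2** $g>0$. In CCA, moreover, $r<\min(p,q)$ and the vectors are standardized by their true dispersions, so that $\Sigma_{xx}=I_p$ and $\Sigma_{yy}=I_q$.

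**C3** $\chi$ is nondecreasing and left continuous, $\chi(0)=\chi(0+)=0$, $\chi(\infty)=1$, and $0<\delta<1$.

**C4** $\chi$ is concave and $\delta\le1/2$.

C1 includes the normal and Student distributions and requires no moments. We set $\mu=0$ without loss of generality. C3 is assumed for every SM-functional. It allows $\chi=1_{(1,\infty)}$, which gives the *least quantile* functionals, and the *least median* functional when $\delta=1/2$. C4 covers the bisquare loss $\min\{1,1-(1-y)^3\}$.

In CCA, let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations and $(\alpha_j,\beta_j)$ the canonical vectors. For $j\le r+1$ we have $\gamma_{m+1-j}=1-\rho_j$, and we take $e_{m+1-j}=2^{-1/2}(\alpha_j^\top,-\beta_j^\top)^\top$. Thus
$$g=\rho_r-\rho_{r+1},\qquad T_1=\sum_{j\le r}(1-\rho_j),\qquad T_2^2=\sum_{j\le r}(1-\rho_j)^2.\tag{3}$$

Let $D_\theta$ have rows $\cos\theta\,e_{k+1}-\sin\theta\,e_k,\ e_{k+2},\dots,e_m$, and let $\Pi_\theta$ be the orthogonal projector onto its kernel. In both problems $D_\theta\in\mathcal D$, and the target fit is $(D_0,0)$. The error of a fit is the largest principal angle $\vartheta(D)$ between $\ker D$ and $\ker D_0$, so that $\sin\vartheta(D)=\|D\Pi_0\|$ in operator norm.

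For $0<\varepsilon<1/2$, put
$$\mathcal V_\varepsilon=\{(1-\varepsilon)F+\varepsilon H:H\text{ any distribution}\},\qquad \eta=\frac{\varepsilon}{1-\varepsilon}.$$
The maximum bias and the breakdown point of a functional $G\mapsto(D(G),a(G))$ are
$$\mathrm{MB}(\varepsilon)=\sup_{G\in\mathcal V_\varepsilon}\vartheta(D(G)),\qquad \varepsilon^*=\inf\{\varepsilon:\mathrm{MB}(\varepsilon)=\pi/2\}.$$
All statements about minimizers hold however ties are broken.

Let $G_{D,a}$ be the distribution function of the residual under $G$. Following Yohai and Zamar (1993), we call $(D,a)$ *dominated* if some fit has a residual distribution function that is continuous on $(0,\infty)$ and exceeds $G_{D,a}(t)$ at every $t>0$. A functional is *admissible* if its value is undominated at every $G\in\mathcal V_\varepsilon$.

Every SM-functional is admissible when $\varepsilon<1-\delta$. Indeed, its scale $s$ is then positive. A dominating fit would make the expectation in (1) smaller than $\delta$ at $s$, and by continuity at a smaller scale too. Similar reasoning covers least trimmed squares, and the minimization of a bounded loss with an auxiliary scale, as in MM-estimation.

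Write $u,u_1,u_2,\dots$ for independent standard normal variables, independent of $S$, and put $Q_c=\sum_jc_ju_j^2$.

**Lemma 1** *Assume C1 and C2. Let $c_1\ge\dots\ge c_r$ be the eigenvalues of $D\Sigma D^\top$, and let $X(D)=\sum_j(c_j-\lambda_j)$. Then*
$$c_j\ge\lambda_j,\qquad c_1\ge\gamma_m+(\gamma_k-\gamma_m)\sin^2\vartheta(D),\qquad X(D)\ge g\sin^2\vartheta(D).$$
*Under $F$, the residual of $(D,a)$ is stochastically at least $S^2Q_c$, with equality in law if $a=0$.*

The residual of $(D_\theta,0)$ under $F$ has distribution function
$$F_\theta(t)=P\{S^2(Q_\lambda+g\sin^2\theta\;u_1^2)\le t\}.$$
Define
$$\Delta(\theta)=\max_{t>0}\{F_0(t)-F_\theta(t)\},\qquad 0\le\theta\le\pi/2.$$
For each $t>0$, $F_\theta(t)$ is strictly decreasing in $\theta$. The function $\Delta$ is continuous and strictly increasing, with $\Delta(0)=0$ and $\Delta(\pi/2)<1$.

**Theorem 1** *Assume C1 and C2, and put $\varepsilon^\circ=\Delta(\pi/2)/\{1+\Delta(\pi/2)\}$.*

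*(i) If $\Delta(\theta)<\eta$, every admissible functional has $\mathrm{MB}(\varepsilon)\ge\theta$. In particular, all of them break down when $\varepsilon>\varepsilon^\circ$.*

*(ii) Some least quantile functional has breakdown point exactly $\varepsilon^\circ$.*

*(iii) If $\lambda_1=\dots=\lambda_r$ and $\varepsilon<\varepsilon^\circ$, the smallest maximum bias among admissible functionals is $\Delta^{-1}(\eta)$. It is attained by a least quantile functional.*

**Proof** See the Appendix. □

The optimal quantile depends on the spectrum and on the law of $S$, and in (iii) also on $\varepsilon$. The next section shows that at the normal model the median already has the optimal order.

## 3 The effect of the residual spectrum

### 3.1 Lower and upper bounds

**Theorem 2** *Assume C1 and C2.*

*(i) Every admissible functional satisfies*
$$\sin^2\mathrm{MB}(\varepsilon)\ge\min\left\{1,\frac{4\eta T_2}{3g}\right\},$$
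*and $\varepsilon^\circ\le 3g/(3g+4T_2)$. If $F$ is Student with $\nu$ degrees of freedom, then also*
$$\sin^2\mathrm{MB}(\varepsilon)\ge\min\left\{1,\sqrt{\frac{4\pi}{\nu}}\;\frac{\eta T_1}{g}\right\}.$$

*(ii) Under C4, the SM-functional satisfies, for $\varepsilon<\delta$,*
$$\sin^2\mathrm{MB}(\varepsilon)\ge\min\left\{1,\frac{\varepsilon}{\delta-\varepsilon}\,\frac{T_1}{g}\right\},\qquad\text{and hence}\qquad\varepsilon^*\le\frac{\delta g}{g+T_1}.$$

**Theorem 3** *Assume C1 and C2 with $S=1$. Let $\varepsilon\le\varepsilon_0$ and $G\in\mathcal V_\varepsilon$.*

*(i) If $\varepsilon_0<1/2$, the least median functional satisfies $X(D(G))\le K\varepsilon T_2$, where $K$ depends only on $\varepsilon_0$.*

*(ii) If C4 holds and $\varepsilon_0<\delta$, the SM-functional satisfies $X(D(G))\le K\varepsilon T_1$, where $K$ depends only on $\chi$, $\delta$ and $\varepsilon_0$.*

**Proof** Both theorems are proved in the Appendix. □

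By Lemma 1, $X(D)\ge g\sin^2\vartheta(D)$. So, in the setting of Theorem 3 and with constants free of the dimension and the spectrum,
$$
\begin{aligned}
\text{least median:}&\quad \sin^2\mathrm{MB}(\varepsilon)\asymp\min(1,\varepsilon T_2/g),&\quad \varepsilon^*&\asymp\min(1,g/T_2),\\
\text{concave loss:}&\quad \sin^2\mathrm{MB}(\varepsilon)\asymp\min(1,\varepsilon T_1/g),&\quad \varepsilon^*&\asymp\min(1,g/T_1).
\end{aligned}
$$
The ratio $T_1/T_2$, which can be as large as $\sqrt r$, is therefore the exact order of the improvement available within the admissible class. At a Student model with fixed $\nu$, every admissible functional is subject to the bound with $T_1$.

The quantity $X(D)/T_1$ is a relative prediction error, the kind of criterion by which SM-estimators have been assessed in simulations. Theorem 3(ii) bounds it by $K\varepsilon$ in every dimension. It can thus be small while the fitted subspace has broken down.

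### 3.2 A spiked example

Take PCA with $k=1$, $\gamma_1=10$ and all other eigenvalues equal to one. Table 1 gives upper bounds for the breakdown point. The first row is Theorem 2(ii). The other two use Theorem 1 with the bounds
$$\Delta(\pi/2)\le \frac{g}{\sqrt{4\pi(r-3)}}\quad\text{(normal)},\qquad \Delta(\pi/2)\le\frac gr\sqrt{\frac{\nu}{4\pi}}\quad\text{(Student)},$$
which are obtained in the proof of Theorem 2.

**Table 1** Upper bounds for the breakdown point, rounded upwards

| $r$ | 20 | 100 | 1000 | 10000 |
|---|---|---|---|---|
| Concave loss, $\delta=1/2$, any model in C1 | 0.156 | 0.042 | 0.0045 | 0.00045 |
| Any admissible functional, normal | 0.382 | 0.205 | 0.075 | 0.025 |
| Any admissible functional, Student, $\nu=3$ | 0.181 | 0.043 | 0.0044 | 0.00044 |

## 4 Solutions of the estimating equations

The preceding lower bounds are proved by creating a remote fit that beats the true one. This leaves open the possibility that a good local minimum survives, and that iterating from a robust initial estimator would find it. We now exclude that possibility.

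A *weight* is a Borel function $w:[0,\infty)\to[0,\infty)$ that is positive on a set of positive Lebesgue measure. A *solution* of (2) is a pair $(D,a)\in\mathcal O_{r,m}\times\mathbb R^r$ for which the expectations converge absolutely and the equations hold.

**Theorem 4** *Assume C1 and C2, and let $0<\theta\le\pi/6$. Put*
$$b^2=\frac{T_1+2\lambda_1+3g\sin^2\theta}{\sin^2\theta},$$
*let $H$ be the law of $bS\,\Pi_{2\theta}\mathbf u$, and let $G=(1-\varepsilon)F+\varepsilon H$.*

*(i) If $g\sin^2\theta\le\eta T_2/70$, then for every weight, every solution of (2) at $G$ has $\vartheta(D)>\theta$.*

*(ii) If $g\sin^2\theta\le\eta T_1/70$, the same holds for every nonincreasing weight.*

**Proof** See the Appendix. □

One contamination serves for all weights. The weight may therefore depend on $G$, and the solution may be selected with knowledge of the true subspace. Besides the SM equations, the result covers hard rejection weights and residual reweighting schemes such as that of Higuchi and Eguchi (2004). The contamination has as many finite moments as the model, and it is normal when the model is normal.

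## 5 CCA with estimated standardization

In practice the marginal dispersions are estimated. The fits available at $G$ are then the triples $(A,B,a)$ with
$$A\,\Sigma^{(R)}_{xx}(G)\,A^\top=I_r=B\,\Sigma^{(R)}_{yy}(G)\,B^\top,$$
and the residual is $\|A\mathbf x-B\mathbf y-a\|^2$. Domination and minimization refer to this set, which moves with the contamination. We require only that the preliminary functionals have bounded bias.

**C5** There is $\kappa\ge1$ such that $\kappa^{-1}\Sigma_{xx}\preceq\Sigma_{xx}^{(R)}(G)\preceq\kappa\Sigma_{xx}$ and $\kappa^{-1}\Sigma_{yy}\preceq\Sigma_{yy}^{(R)}(G)\preceq\kappa\Sigma_{yy}$ for all $G\in\mathcal V_\varepsilon$.

Say that a functional *loses* the variate $v^\top\mathbf x$ if the multiple correlation between $v^\top\mathbf x$ and $A(G)\mathbf x$, computed from $\Sigma$, has infimum zero over $\mathcal V_\varepsilon$.

**Theorem 5** *Assume C1 and C5, with $r<p$ and $r\le q$. Let $T_1,T_2$ be as in (3), and let $v\ne0$.*

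*(i) If $\eta\ge2\kappa^2/T_2$, every admissible functional loses $v^\top\mathbf x$.*

*(ii) If C4 holds and $8\kappa^2\delta/T_1\le\varepsilon<\delta$, the SM-functional loses $v^\top\mathbf x$.*

**Proof** See the Appendix. □

One may take $v=\alpha_1$. All $r$ estimated variates $A\mathbf x$ are then nearly uncorrelated with the first canonical variate, however close $\rho_1$ is to one.

## 6 Concluding remarks

The parameter $\delta$ controls the breakdown of the scale, whereas the breakdown of the directions also depends on the whole residual spectrum. At the normal model, replacing a concave loss by the median gains a factor of order $T_1/T_2$, and no admissible functional gains more. Choosing among the solutions of (2) does not improve the order of the bias. A bias that is free of the dimension requires a functional that is neither admissible nor a solution of (2).

Our results concern functionals, and hence asymptotic bias. The optimal breakdown point is exact for every spectrum. The minimax bias curve is exact for equal residual eigenvalues, and is otherwise determined up to constants at the normal model. The constants in Theorems 3–5 have not been optimized.

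## Appendix

Let $W_\nu$ denote a chi-squared variable with $\nu$ degrees of freedom, independent of everything else. The density of $W_3$ is $h(y)=(y/2\pi)^{1/2}e^{-y/2}$, which is $y$ times the density of $W_1$. Hence, for Borel $w\ge0$,
$$E[u_j^2\,w(Q_c)]=E\,w(Q_c+c_jW_2).\tag{4}$$
For nonincreasing $w$ and $c=\lambda$, the right side is smallest at $j=1$. Multiplying by $\lambda_j$ and summing gives
$$T_1\,E[u_1^2\,w(Q_\lambda)]\le E[Q_\lambda\, w(Q_\lambda)].\tag{5}$$

Let $0\le c\le\tilde c$ coordinatewise, with $c\ne0$ and all $\tilde c_j>0$. Put $c(y)=c+y(\tilde c-c)$, and let $f_{y,j}$ be the density of $Q_{c(y)}+c_j(y)W_2$, which is jointly continuous in $y>0$ and its argument. Differentiating $E\phi(Q_{c(y)})$ for smooth test functions $\phi$ and applying (4), we get
$$P(Q_c\le t)-P(Q_{\tilde c}\le t)=\sum_j(\tilde c_j-c_j)\int_0^1f_{y,j}(t)\,dy.\tag{6}$$

We need two more elementary facts. The $y$-quantile of $u^2$ is at least $\pi y^2/2$, so for any event $\mathcal E$,
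$$E[u^2\,1_{\mathcal E}]\ge P(\mathcal E)^3/2.\tag{7}$$
If $Z$ is a centered normal vector whose projection on some unit vector has standard deviation at least $\zeta$, then for all $a$,
$$P(\|Z-a\|^2>t)\ge P(\zeta^2u^2>t).\tag{8}$$
For concave $\chi$, we write $\chi'$ for the right derivative, and note that $y\chi'(y)\le\chi(y)$.

Part (a) of the next lemma is a density bound of the kind proved by Götze et al. (2019). We include the proof to fix the constant.

**Lemma A.1** *Let $c$ have at least three coordinates, all positive. Let $\tau=\sum_jc_j$, and let $f$ be the density of $Q_c$.*

*(a) If $\max c_j^2\le\|c\|^2/3$, then $f\le3/(4\|c\|)$. The same bound holds after increasing coefficients or adding new ones.*

*(b) If $\max c_j\le\tau/3$, then $Ee^{-sQ_c}\le(1+2s\tau/3)^{-3/2}$ for $s>-3/(2\tau)$, and $E(1/Q_c)\le3/\tau$.*

*(c) If the three largest coefficients are equal, then*
$$E\,w(Q_c)\le\frac{17}{T}\int_0^\infty w(t)\,h(t/\tau)\,dt,$$
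*with $T=\|c\|$ for every weight, and with $T=\tau$ for nonincreasing weights.*

*(d) If $\pi_t=P(Q_c\le t)$, then $f(t)\ge\pi_t^2(1-\pi_t)^2/(2\|c\|)$.*

**Proof** (a) The characteristic function has modulus $\prod_j(1+4\xi^2c_j^2)^{-1/4}$, which decreases when coefficients are increased or added. By concavity of the logarithm, it is at most $(1+4\xi^2\|c\|^2/3)^{-3/4}$. Fourier inversion gives
$$f\le\frac{\sqrt3}{4\pi\|c\|}\int_{\mathbb R}(1+y^2)^{-3/4}dy<\frac{3}{4\|c\|},$$
since the integral equals $\sqrt\pi\,\Gamma(1/4)/\Gamma(3/4)<5.25$.

(b) Apply the same concavity argument to $\prod_j(1+2sc_j)^{-1/2}$, and then integrate over $s>0$.

(c) We have $f(t)=e^{st}\,Ee^{-sQ_c}\,f_s(t)$, where $f_s$ is the density for the coefficients $c_j/(1+2sc_j)$. The three largest of these are again equal, so (a) applies to them. Their norm is at least $\|c\|/(1+2s\tau/3)$ for $s\ge0$, and at least $\|c\|$ for $-3/(2\tau)<s<0$. Put $y=t/\tau$. Using (b) with $s=1/(2t)$ and with $s=-1/(2\tau)$, we obtain
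$$f(t)\le\frac{3}{4\|c\|}\min\left\{\sqrt{3ey},\ (3/2)^{3/2}e^{-y/2}\right\}\le\frac{9\,h(y)}{\|c\|}.$$
The last step uses the first term for $y\le1$ and the second for $y\ge1$. This proves the claim for $T=\|c\|$.

For $y\le1$, Chernoff's bound and (b) give $P(Q_c\le t)\le(ye^{1-y})^{3/2}$. Also $P(W_3\le y)\ge\frac23(2\pi)^{-1/2}y^{3/2}e^{-y/2}$. Therefore
$$P(Q_c\le t)\le17\,P(\tau W_3\le t).$$
The right side exceeds one at $y=1$, so this inequality holds for all $t$. A nonincreasing weight is a mixture of indicators of initial intervals, and the claim for $T=\tau$ follows.

(d) Marginals of log-concave functions are log-concave (Prékopa 1973). Hence $P(\sqrt{Q_c}\le y)$ is log-concave in $y$. As it is also increasing, $\pi_t$ is log-concave in $t$. With $\ell=f(t)/\pi_t$ we get $\pi_{t+y}\le\pi_te^{\ell y}$. Thus $\ell>0$ and
$$E(Q_c-t)_+\ge\frac{\log(1/\pi_t)-1+\pi_t}{\ell}\ge\frac{(1-\pi_t)^2}{2\ell}.$$
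For an independent copy $Q_c'$, we have $2\|c\|\ge E|Q_c-Q_c'|\ge2\pi_tE(Q_c-t)_+$. Combining the two inequalities proves (d). □

**Lemma A.2** *Let $\phi:[0,\infty)\to[0,1)$ be nonincreasing and tend to zero, and let $\zeta>0$. There is a positive variable $L$, independent of $u$, such that $P(\zeta^2L^2u^2>t)>\phi(t)$ for all $t\ge0$.*

**Proof** Choose $\omega\in(\phi(0),1)$ and $0=t_0<t_1<\cdots\to\infty$ with $\phi(t_j)\le\omega2^{-j}$. For $j\ge1$, let $L=l_j$ with probability $2^{-j}$, where $l_j$ is so large that $P(\zeta^2l_j^2u^2>t_j)>\omega$. For $t_j\le t<t_{j+1}$, the probability in question exceeds $\omega\sum_{i>j}2^{-i}\ge\phi(t)$. □

**Proof of Lemma 1** The first inequality is eigenvalue interlacing. The second follows from $\Sigma\succeq\gamma_mI+(\gamma_k-\gamma_m)\Pi_0$. The numbers $\omega_i=\|De_i\|^2$ lie in $[0,1]$ and sum to $r$, so
$$X(D)=\sum_{i\le k}\gamma_i\omega_i-\sum_{i>k}\gamma_i(1-\omega_i)\ge g\sum_{i\le k}\omega_i\ge g\sin^2\vartheta(D).$$
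Among balls of a given radius, a centered normal law gives the largest mass to the centered one (Anderson 1955). Conditioning on $S$ proves the last claim. □

**Proof of Theorem 1** (i) Fix $\zeta>0$. Take $L$ from Lemma A.2 with
$$\phi(t)=\eta^{-1}\sup_{t'\ge t}\{F_0(t')-F_\theta(t')\},$$
and let $H$ be the law of $L\Pi_\theta\mathbf u$, with $L$ independent of $\mathbf u$. Then $G_{D_\theta,0}=(1-\varepsilon)F_\theta+\varepsilon$ on $[0,\infty)$. If $\|D\Pi_\theta\|\ge\zeta$, Lemma 1 and (8) give, for every $t>0$,
$$G_{D,a}(t)<(1-\varepsilon)F_0(t)+\varepsilon\{1-\phi(t)\}\le G_{D_\theta,0}(t).$$
An undominated fit therefore has $\|D\Pi_\theta\|<\zeta$. This norm is the distance between the projectors onto $\ker D$ and $\ker D_\theta$, so $\sin\vartheta(D)\ge\sin\theta-\zeta$. Let $\zeta\to0$.

(ii) and (iii). Fix $\theta\in(0,\pi/2]$ and a maximizer $t_\theta$ of $F_0-F_\theta$. Put $\varepsilon_\theta=\Delta(\theta)/\{1+\Delta(\theta)\}$, and consider the least quantile functional with
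$$1-\delta=(1-\varepsilon_\theta)F_0(t_\theta)=(1-\varepsilon_\theta)F_\theta(t_\theta)+\varepsilon_\theta.$$
Since $1-\delta>\varepsilon_\theta$, it is admissible for $\varepsilon$ up to and slightly beyond $\varepsilon_\theta$. For $\varepsilon\le\varepsilon_\theta$, the true fit has scale at most $t_\theta$, and hence so does any minimizer. By Lemma 1, the eigenvalues $c$ of a minimizer satisfy
$$(1-\varepsilon)P(S^2Q_c>t_\theta)\le\delta=(1-\varepsilon_\theta)\{1-F_\theta(t_\theta)\}.\tag{9}$$

Take $\theta=\pi/2$ and $\varepsilon<\varepsilon^\circ$. If $\vartheta(D)=\pi/2$, Lemma 1 gives $c_1\ge\lambda_1+g$ and $c_j\ge\lambda_j$, which contradicts (9). The matrices satisfying (9) form a compact set, so $\mathrm{MB}(\varepsilon)<\pi/2$. Together with (i), this proves (ii).

For (iii), take $\theta=\Delta^{-1}(\eta)$, so that $\varepsilon_\theta=\varepsilon$. Now Lemma 1 gives $c_1\ge\lambda_1+g\sin^2\vartheta(D)$, and (9) forces $\vartheta(D)\le\theta$. Part (i) supplies the matching lower bound. □

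**Proof of Theorem 2** Put $\xi=g\sin^2\theta$.

(i) Apply (6) with $c=\lambda$ and $\tilde c=(\lambda_1+\xi,\lambda_2,\dots,\lambda_r)$. The form defining $f_{y,1}$ has three equal largest coefficients, and its coefficient vector has norm at least $T_2$. By Lemma A.1(a), after conditioning on $S$,
$$\Delta(\theta)\le\frac{3\xi}{4T_2}.$$
In the Student case $S^2=\nu/W_\nu$. By Stirling's inequality, the density of $\log S^2$ is at most $(\nu/2)^{\nu/2}e^{-\nu/2}/\Gamma(\nu/2)\le\sqrt{\nu/(4\pi)}$. Using (5) with $w(t)=1/t$,
$$\Delta(\theta)\le\sqrt{\frac{\nu}{4\pi}}\;E\log\Big(1+\frac{\xi u_1^2}{Q_\lambda}\Big)\le\sqrt{\frac{\nu}{4\pi}}\;\frac{\xi}{T_1}.$$
Theorem 1(i) now gives the assertions. In the example of Sect. 3.2, $f_{y,1}$ is a convolution with the density of $W_{r-1}$, whose maximum is at most $\{4\pi(r-3)\}^{-1/2}$ by Stirling's inequality. This gives the normal bound used in Table 1.

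(ii) Concavity and (5), applied conditionally on $S$, give for every $s>0$
$$E\chi\{S^2(Q_\lambda+\xi u_1^2)/s\}\le(1+\xi/T_1)\,E\chi(S^2Q_\lambda/s).$$
Suppose that $\xi<\varepsilon T_1/(\delta-\varepsilon)$, and choose $s$ so that the left side equals $\delta/(1-\varepsilon)$. Then
$$(1-\varepsilon)E\chi(S^2Q_\lambda/s)>\delta-\varepsilon.$$
Take $H=N_m(0,l^2\Pi_\theta)$. The fit $(D_\theta,0)$ has scale at most $s$. If $\|D\Pi_\theta\|\ge\zeta$, Lemma 1 and (8) give
$$E_G\chi(\|D\mathbf z-a\|^2/s)\ge(1-\varepsilon)E\chi(S^2Q_\lambda/s)+\varepsilon E\chi(\zeta^2l^2u^2/s).$$
For large $l$ the right side exceeds $\delta$, so no such fit is a minimizer. We conclude as in Theorem 1(i). □

**Proof of Theorem 3** Let $c$ and $X$ correspond to a minimizer, as in Lemma 1.

(i) Choose $t$ with $F_0(t)=(1+\eta)/2$. The true fit has median residual at most $t$. Hence so does the minimizer, and $P(Q_c\le t)\ge(1-\eta)/2$.

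Let $c(y)=\lambda+y(c-\lambda)$ and $\omega=(1-2\varepsilon_0)/(2-2\varepsilon_0)$. Along this path, $P(Q_{c(y)}\le t)\in[\omega,1-\omega]$. By (4) and (7),
$$\omega^3/2\le P\{Q_{c(y)}+c_j(y)W_2\le t\}\le1-\omega.$$
The coefficient vector of this form has norm at most $\sqrt3\,(T_2+yX)$. Lemma A.1(d) thus gives $f_{y,j}(t)\ge K_0/(T_2+yX)$, where $K_0>0$ depends only on $\varepsilon_0$. By (6),
$$\eta\ge P(Q_\lambda\le t)-P(Q_c\le t)\ge K_0\log(1+X/T_2).$$
Therefore $X\le(e^{\eta/K_0}-1)T_2\le K\varepsilon T_2$.

(ii) Choose $s$ with $(1-\varepsilon)E\chi(Q_\lambda/s)+\varepsilon=\delta$. Jensen's inequality gives $\chi(T_1/s)\ge\delta-\varepsilon_0$, so $s\le K_1T_1$, where $K_1$ depends only on $\chi$, $\delta$ and $\varepsilon_0$. The minimal scale is at most $s$. With $\omega=\delta/(1-\varepsilon_0)<1$, this implies
$$E\chi(Q_c/s)\le\omega,\qquad E\chi(Q_c/s)-E\chi(Q_\lambda/s)\le\eta.$$
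Choose $y_0$ with $\chi(y_0)=\sqrt\omega$. Then $\chi'(y_0)>0$, and Markov's inequality gives $P(Q_c\le sy_0)\ge1-\sqrt\omega$. On this event,
$$\chi(Q_c/s)-\chi(Q_\lambda/s)\ge\chi'(y_0)(Q_c-Q_\lambda)/s,$$
and elsewhere the left side is nonnegative. By (7), $\eta\ge\chi'(y_0)(1-\sqrt\omega)^3X/(2s)$, which proves the claim. □

**Proof of Theorem 4** Let $\vartheta(D)\le\theta$. We exhibit a scalar quantity that vanishes under (2) but has a strict sign, the same for all weights under consideration. Conditioning on $S=s$ only replaces $w$ by $w(s^2\cdot)$ and $a$ by $a/s$, so the sign survives averaging over $S$. We may therefore take $S=1$. Then $G$ is a mixture of the laws $N_m(0,\Gamma)$ with $\Gamma=\Sigma$ and $\Gamma=b^2\Pi_{2\theta}$. Inside expectations, $w$ stands for $w(\|D\mathbf z-a\|^2)$.

*Step 1: a solution has $a=0$.* Under either component, rotate $\mathbb R^r$ so that $Z=D\mathbf z-a$ has independent coordinates. Given $|Z_i|$ and the other coordinates, $a_iZ_i$ is at least as likely to be negative as positive. Hence $E[w\,a^\top Z]\le0$. Under $F$ the inequality is strict when $a\neq0$, because $Z$ is nondegenerate and $w>0$ with positive probability. The first equation in (2) therefore forces $a=0$.

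*Step 2: reduction to one rotation.* Put $\Pi=D^\top D$. Let $N$ be the symmetric matrix with $Ne_l=n_le_l$, where
$$n_l=1\ \ (l<k),\qquad n_k=n_{k+1}=0,\qquad n_l=-1\ \ (l>k+1).$$
The second equation in (2) implies
$$E_G[w\,\mathbf z^\top\Pi N(I-\Pi)\mathbf z]=0.\tag{10}$$

Fix a component $N_m(0,\Gamma)$. Choose an orthonormal basis $d_1,\dots,d_r$ of the row space of $D$ with $\Pi\Gamma d_i=c_id_i$. Normal regression on $D\mathbf z$ and sign symmetry give
$$E[w\,\mathbf z\,(d_i^\top\mathbf z)]=\omega_i\,\Gamma d_i,\qquad \omega_i=E[u_i^2\,w(Q_c)],\tag{11}$$
where we set $\omega_i=0$ if $c_i=0$. Under this component, the expectation in (10) is thus $\sum_i\omega_i\,d_i^\top N(\Gamma-c_iI)d_i$.

For both choices of $\Gamma$, there is an orthonormal basis $v_1,\dots,v_m$ with $Nv_l=n_lv_l$ and $\Gamma v_l=\ell_lv_l$, where $\ell_1\ge\dots\ge\ell_m$. For $\Sigma$ take $v_l=e_l$. For $b^2\Pi_{2\theta}$, rotate $e_k$ and $e_{k+1}$ through the angle $2\theta$. Since $c_i=d_i^\top\Gamma d_i$,
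$$d_i^\top N(\Gamma-c_iI)d_i=\sum_{l<l'}(d_i^\top v_l)^2(d_i^\top v_{l'})^2(n_l-n_{l'})(\ell_l-\ell_{l'})\ge0.\tag{12}$$
For $\Gamma=\Sigma$ all $\omega_i$ are positive, so (10) forces every term in (12) to vanish for that component.

If $l\le k<l'$, then $\gamma_l>\gamma_{l'}$, and $n_l>n_{l'}$ unless $(l,l')=(k,k+1)$. Hence each $d_i$ of the basis for $\Sigma$ lies in $V_0=\ker D_0$, in $V_0^\perp$, or in the plane spanned by $e_k$ and $e_{k+1}$. As $\vartheta(D)<\pi/2$, the row space of $D$ contains no nonzero vector of $V_0$. So at most one $d_i$ lies outside $V_0^\perp$. If there is one, it lies in that plane and has a nonzero $e_{k+1}$ coordinate, and the others are then orthogonal to $e_{k+1}$. In either case, $D$ has the same row space as some $D_\varphi$ with $|\varphi|\le\theta$.

*Step 3: no such rotation is a solution.* Put
$$d=\cos\varphi\,e_{k+1}-\sin\varphi\,e_k,\qquad v=\cos\varphi\,e_k+\sin\varphi\,e_{k+1},\qquad\psi=2\theta-\varphi,\qquad\beta=b\sin\psi.$$
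By (2), $E_G[w\,(v^\top\mathbf z)(d^\top\mathbf z)]=0$. By (4) and (11), this expectation divided by $1-\varepsilon$ is
$$J=\eta\cot\psi\int_0^\infty w(t)\,h(t/\beta^2)\,dt-g\sin\varphi\cos\varphi\;E\,w(Y_\varphi),$$
where $Y_\varphi=(\lambda_1+g\sin^2\varphi)W_3+\sum_{j\ge2}\lambda_ju_j^2$.

If $-\theta\le\varphi<0$, then $0<\psi\le\pi/2$, and so $J>0$.

Let $0\le\varphi\le\theta$. Write $T=T_2$ in case (i) and $T=T_1$ in case (ii). The coefficients of $Y_\varphi$ sum to $\tau_\varphi=T_1+2\lambda_1+3g\sin^2\varphi$, and the hypothesis gives $\tau_\varphi\le\tau_\theta\le(73/70)\tau_\varphi$. Since $b^2\sin^2\theta=\tau_\theta$ and $\theta\le\psi\le2\theta$,
$$1\le\beta^2/\tau_\varphi\le4\cdot73/70,\qquad\text{and so}\qquad h(t/\beta^2)\ge\tfrac12\sqrt{70/73}\;h(t/\tau_\varphi).$$
In particular, $J_0=\int_0^\infty w(t)h(t/\tau_\varphi)\,dt$ is finite, and it is positive. Lemma A.1(c) gives $Ew(Y_\varphi)\le17J_0/T$. Also $\sin\varphi\sin\psi\le\sin^2\theta$ and $\cos\psi\ge1/2$, so $\sin\varphi\cos\varphi\tan\psi\le2\sin^2\theta$. Therefore
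$$J\ge J_0\cot\psi\left(\frac\eta2\sqrt{\frac{70}{73}}-\frac{34\,g\sin^2\theta}{T}\right)\ge\eta J_0\cot\psi\left(\frac12\sqrt{\frac{70}{73}}-\frac{34}{70}\right)>0.$$
Thus no solution has $\vartheta(D)\le\theta$. □

**Proof of Theorem 5** Change coordinates so that $\Sigma_{xx}=I$, $\Sigma_{yy}=I$ and $\|v\|=1$. By C5, the eigenvalues of $AA^\top$ and $BB^\top$ lie in $[\kappa^{-1},\kappa]$. The multiple correlation is therefore at most $\sqrt\kappa\,\|Av\|$. Given $\zeta>0$, it suffices to find $G$ at which all fits with $\|Av\|\ge\zeta$ are excluded. We take $H$ to be the law of $(\mathbf x,\mathbf y)=(Lu\,v,0)$, with $L$ chosen below.

Consider such a fit. After a rotation of $\mathbb R^r$, all rows of $A$ but the first are orthogonal to $v$. Since $r<p$, there is a nonzero vector orthogonal to $v$ and $\Sigma^{(R)}_{xx}(G)$-orthogonal to those $r-1$ rows. Normalize it and use it as the first row of a new matrix $\tilde A$. The fit $(\tilde A,B,0)$ is available at $G$ and has residual zero under $H$. Under $F$ its residual has the law of $S^2Q_{\tilde c}$, with $4\kappa\ge\tilde c_1\ge\dots\ge\tilde c_r>0$.

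Let $M$ consist of the last $r-1$ rows of $(A,-B)$. Let $c$ list the eigenvalues of $M\Sigma M^\top$ in decreasing order, followed by a zero. Under $F$, the residual of the original fit is stochastically at least $S^2Q_c$. Interlacing and a comparison of traces give
$$\tilde c_j\ge c_j,\qquad\sum_j(\tilde c_j-c_j)\le4\kappa.\tag{13}$$
Also $MM^\top\succeq(2/\kappa)I$. By the Courant–Fischer theorem, the $j$th smallest eigenvalue of $M\Sigma M^\top$ is at least $c_j^-=2(1-\rho_j)/\kappa$, for $j<r$.

(i) The hypothesis implies $T_2>2$, so $\sum_{j<r}(1-\rho_j)^2\ge\max(3,\,3T_2^2/4)$. Thus Lemma A.1(a) applies to $c^-$, and $\|c^-\|\ge\sqrt3\,T_2/\kappa$. By (6) and (13),
$$P(S^2Q_c\le t)-P(S^2Q_{\tilde c}\le t)\le\sqrt3\,\kappa^2/T_2\le\sqrt3\,\eta/2.$$
The left side is also at most $P(4\kappa S^2W_r>t)$. Take $L$ from Lemma A.2 with
$$\phi(t)=\min\{\sqrt3/2,\ \eta^{-1}P(4\kappa S^2W_r>t)\},$$
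which depends neither on $G$ nor on the fit. By (8), the residual distribution function of the new fit exceeds that of the original fit by at least
$$\varepsilon P(\zeta^2L^2u^2>t)-\varepsilon\phi(t)>0.$$
So the original fit is dominated.

(ii) Now $T_1>8$, and Lemma A.1(b) applied to $c^-$ gives $E(1/Q_c)\le2\kappa/T_1$. Condition on $S$ and put $\chi_*(y)=\chi(S^2y/s)$. By concavity, (4) and (13),
$$E\chi_*(Q_{\tilde c})-E\chi_*(Q_c)\le4\kappa\,E\chi_*'(Q_c)\le4\kappa\,E\frac{\chi_*(Q_c)}{Q_c}\le\frac{8\kappa^2}{T_1}\,E\chi_*(Q_c).$$
The last step uses that $\chi_*(Q_c)$ and $1/Q_c$ are oppositely monotone functions of $Q_c$. Consequently, for every $s>0$,
$$E\chi(S^2Q_{\tilde c}/s)\le(1+\varepsilon/\delta)\,E\chi(S^2Q_c/s).\tag{14}$$

Choose $\bar s$ with $(1-\varepsilon)E\chi(4\kappa S^2W_r/\bar s)+\varepsilon\le\delta$. It bounds the minimal scale throughout $\mathcal V_\varepsilon$. Take a constant $L$ with $E\chi(\zeta^2L^2u^2/\bar s)>\delta/(\delta+\varepsilon)$. If the original fit were a minimizer, with scale $s\in(0,\bar s]$, then (8) would give
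$$(1-\varepsilon)E\chi(S^2Q_c/s)<\delta-\frac{\varepsilon\delta}{\delta+\varepsilon}=\frac{\delta^2}{\delta+\varepsilon}.$$
By (14), the new fit would have expected loss below $\delta$ at $s$, and hence a strictly smaller scale. This is a contradiction. □
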